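# How Efficient Can Reward Discrimination Be?

Claude

*Autonomous unpublished manuscript*

## *– A Tight Prophet Bound for Crowdsensing Contests with Independent Joining Times*

**Abstract**—This paper studies the timeliness sensitive Tullock contest of Xu, Zhou, Mao, Chen and Li, in which a contributor's maximum reward is a nonincreasing function of his private joining time. The requester meets his budget in expectation and maximizes the expected ratio of time-weighted effort to realized payment. We determine the optimum over all such reward schedules. For independent or Poisson joining times, no equilibrium has expected efficiency above the *prophet value*, the expected weight of the earliest contributor. For continuous i.i.d. or Poisson joining times, explicit contests that do not depend on the weights approach this value. With $N$ correlated joining times, the prophet value can be exceeded by a factor of order $\sqrt N$, and this order is tight.

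For Poisson arrivals we also bound the worst-case fraction of the optimum that restricted designs obtain. Termination times obtain exactly $1-1/\mathrm e$. Log-concave schedules obtain at most $3/4$, and linear ones at least $0.7$. If the maximum reward is capped at $\Lambda$ times the budget, the fraction is $1-\sqrt{2/\Lambda}+O(1/\Lambda)$.

## I. Introduction

Many sensing tasks lose value quickly. A report on a free parking space is useful for minutes, but the people who can supply it pass by at times that the requester does not control. He therefore wants most of the effort to come from whoever arrives early.

Xu et al. [1] model this situation as a Tullock contest with two design tools. *Reward discrimination* gives a contributor who joins at time $t$ a maximum reward $b(t)$. A *nature player* with fixed effort $e_0$ lets the requester keep part of the reward. Their Stage-I problem [1, Eq. (8)] asks for the pair $(e_0,b)$ of highest expected efficiency. They tune three families of strategies, namely earliest-$n$, termination time and linearly decreasing, and leave the unrestricted problem unsolved. This raises the question: *how much efficiency can any reward discrimination deliver, and how much of it do these strategies miss?*

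Our first step is to solve the unrestricted problem. The natural benchmark is a prophet who sees all joining times and buys effort at cost from the earliest contributor. It is not evident that this benchmark is an upper bound. Contributors are only guaranteed to break even on average, so in some realizations the requester obtains effort far below cost. With correlated joining times this effect does beat the prophet, by an unbounded factor. We prove that independence rules it out, and we construct contests that approach the benchmark.

Our second step is to compare restricted designs with the optimum. Each design may be tuned to the requester's weights, and we ask what fraction of the optimum it guarantees.

The main results are as follows.

- For independent or Poisson joining times, every equilibrium of every nonincreasing schedule is bounded by the prophet value (Theorem 1). The bound is tight for every weight function when joining times are continuous i.i.d. or Poisson (Theorem 2).
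- For $N$ correlated joining times, the largest possible ratio to the prophet value is $\Theta(\sqrt N)$ (Theorem 3).
- For Poisson arrivals, the largest improvement factor over termination times is exactly $\mathrm e/(\mathrm e-1)$. Over log-concave schedules it lies between $4/3$ and $10/7$ (Theorem 4). This class contains the three schedules of [1], with earliest-$n$ understood as in Section II-C.
- For Poisson arrivals, guaranteeing a $1-\eta$ fraction of the optimum takes a maximum reward of $(2+o(1))/\eta^2$ times the budget (Theorem 5).

Section II gives the model, and Section III solves the Stage-I problem. Section IV treats restricted designs in the open system, and Section V evaluates two examples. Sections VI and VII contain related work and conclusions. All proofs are in the Appendix.

## II. System Model

In this section, we recall the game of [1] and record its equilibrium conditions.

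### A. Basic Model

Contributor $i$ joins at time $t_i\ge0$, and $T_1$ denotes the earliest joining time. Except in Theorem 3, we work in one of two systems.

- *Closed system:* there are $N$ contributors with independent joining times. We call the system *i.i.d.* if these times share a continuous distribution function $F$.
- *Open system:* the joining times form a Poisson process, with time scaled so that the rate is 1. Each contributor sees the others as a Poisson process of rate 1, and all use the same strategy.

A *contest* consists of a constant $e_0\ge0$ and a nonincreasing *schedule* $b:[0,\infty)\to[0,\infty)$. Write $b_i=b(t_i)$. A contributor who exerts effort $e_i\ge0$ receives

$$r_i=\frac{b_ie_i}{Z},\qquad Z=e_0+\sum_je_j, \tag{1}$$

and has payoff $r_i-e_i$. We set $0/0=0$ throughout. A contributor is *active* if $e_i>0$.

The requester has a nonincreasing weight function $w:[0,\infty)\to[0,\infty)$. His payment and efficiency are

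$$R=\sum_ir_i,\qquad \mathcal E=\frac{\sum_iw(t_i)e_i}{R}.$$

**Definition 1** *(Prophet Value).* The prophet value is $W=\mathbb E[w(T_1)]=\mathbb E[\max_iw(t_i)]$.

### B. The Two-Stage Game

**Stage-II: Contributors' Game.** A Bayesian Nash equilibrium (BNE) is a profile of effort functions $e_i(t)$ in which every type plays a best response. Put $Z_{-i}=Z-e_i$ and

$$c_i(x)=\mathbb E\Big[\frac{Z_{-i}}{(Z_{-i}+x)^2}\Big].$$

**Lemma 1** *(Equilibrium Conditions).* In every BNE, $e_i(t)\ge e_i(t')$ whenever $b(t)\ge b(t')$, and

$$b(t)\,c_i(e_i(t))=1\quad\text{if }e_i(t)>0. \tag{2}$$

If $e_0>0$, there is at most one BNE. In that case a profile is a BNE if and only if it satisfies (2) and has $b(t)c_i(0)\le1$ wherever $e_i(t)=0$.

**Proof:** See Appendix A. ∎

**Stage-I: Requester's Design.** Given a budget $B>0$, the requester solves

$$\sup_{e_0,\,b}\ \mathbb E[\mathcal E]\qquad\text{subject to }\mathbb E[R]=B, \tag{3}$$

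where efforts form a BNE. Multiplying $e_0$, $b$ and all efforts by a positive constant preserves the equilibrium and $\mathcal E$. Hence any contest with a positive expected payment can be scaled to meet the budget.

### C. Comparison with the Original Model

- **Objective.** As in [1, Eqs. (8) and (26)], we maximize the expectation of the ratio. The ratio of expectations is a different objective, which we do not study.
- **Open system.** The analysis in [1] truncates the arrival sequence and, for termination times, conditions the Poisson law on at least one arrival. We use the exact posterior of an arriving contributor.
- **Earliest-$n$.** The equilibrium in [1, Eq. (17)] is that of the schedule $b(t)=b_0\,\mathbb P(\text{rank}\le n\mid t)$. We evaluate this schedule with the payments (1). The payment formula [1, Eq. (23)] uses realized ranks instead. It is not of the form (1), and our theorems do not cover it.

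## III. Optimal Efficiency of Reward Discrimination

In this section, we find the value of (3) and show that it depends on independence.

### A. The Prophet Bound

The bound $\mathcal E\le w(T_1)$ fails for individual realizations. For example, under a termination time with $e_0=0$ and $w\equiv1$, the efficiency is proportional to the number of contributors who arrive in time. We use the following inequality in its place.

**Lemma 2** *(Pointwise Bound).* Split the active contributors into groups $G_1$ and $G_2$, where $G_1$ has total effort $S>0$. With $A=e_0+S$,

$$\frac SR\le\frac AS\sum_{i\in G_1}\frac{e_i}{b_i}+\frac S{4A}\sum_{i\in G_2}\frac{e_i}{b_i}.$$

**Proof:** See Appendix B. ∎

The right side is linear in the quantities $1/b_i$, which (2) expresses as expectations. A correlation inequality bounds the mean of the first term by the prophet value minus some slack. The second term then uses at most three quarters of that slack.

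**Theorem 1** *(Prophet Bound).* In the closed and open systems, every BNE of every contest satisfies

$$\mathbb E[\mathcal E]\le W.$$

The inequality is strict if $W>0$.

**Proof:** See Appendix C. ∎

### B. Approaching the Bound

We choose the efforts first and read the schedule off (2).

**Lemma 3** *(Implementation).* In the i.i.d. closed system or the open system, let $f:[0,\infty)\to[0,\infty)$ be nonincreasing, with $m=\mathbb E\sum_if(t_i)<\infty$. Set

$$e_0=1,\qquad \frac1{b(t)}=\mathbb E\Big[\frac{Z_{-i}}{(Z_{-i}+f(t))^2}\Big],\qquad Z_{-i}=1+\sum_{j\ne i}f(t_j).$$

This is a contest whose unique BNE is $e_i=f(t_i)$. It satisfies

$$b(t)\le(1+m)(1+f(t))^2,\qquad R\le(1+m)(1+f(0))\sum_ie_i. \tag{4}$$

**Theorem 2** *(Optimal Efficiency).* In the i.i.d. closed system or the open system, let $\varepsilon>0$ and apply Lemma 3 to

$$f(t)=\varepsilon\,\mathbb P(T_1>t)^{1/\varepsilon}.$$

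The resulting contest has $\mathbb E[\mathcal E]\ge(1-2\varepsilon)W$ for every $w$. Hence the value of (3) is exactly $W$.

**Proof:** Both statements are proved in Appendix D. ∎

**Remark 1:** When the joining times are public before the contest is chosen, the optimal efficiency is $w(T_1)$. Individual rationality gives the upper bound, and [1, Eq. (15)] approaches it with $n=1$. By Theorem 2, keeping the times private neither helps nor hurts the requester.

**Remark 2:** The schedule in Theorem 2 is almost flat, yet the efforts fall steeply with time. It exploits the fact that $\mathbb E[\mathcal E]$ counts a realization with a small payment as much as one with a large payment.

### C. Understanding the Role of Independence

Now let the $N$ joining times have any joint distribution. Each contributor conditions on his own time, and almost every type plays a best response.

**Theorem 3** *(Correlated Joining Times).* Every BNE of every contest satisfies $\mathbb E[\mathcal E]\le(1+\sqrt N/2)W$. For every $N\ge4$, some exchangeable distribution, weight function, contest and BNE satisfy $\mathbb E[\mathcal E]\ge\sqrt N\,W/21>0$.

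**Proof:** See Appendix E. ∎

## IV. Restricted Designs in the Open System

In this section, we measure restricted classes of contests against the optimum.

**Definition 2** *(Guarantee).* The guarantee of a class $\mathcal C$ of contests, taken with their BNEs, is

$$\Gamma(\mathcal C)=\inf_{w:\,W>0}\ \sup_{\mathcal C}\ \frac{\mathbb E[\mathcal E]}{W}.$$

All parameters, including $e_0$, may thus depend on $w$. Theorem 2 says that the class of all contests has guarantee 1.

### A. Efficiency Density

Let $f$ be the equilibrium strategy, and let $\mathbb E_t$ denote expectation given an arrival at $t$. By the Mecke formula (Appendix A),

$$\mathbb E[\mathcal E]=\int_0^\infty w(t)\phi(t)\,dt,\qquad \phi(t)=\mathbb E_t\Big[\frac{f(t)}R\Big]. \tag{5}$$

The next lemma identifies two sources of loss. A large effort earns a large rent, and later efforts dilute the payment.

**Lemma 4** *(Density Bounds).* Suppose $f(t)>0$.

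1. If $e_0=0$, then $\phi(t)\le233/576$.
2. If $f(t)\ge\frac35e_0$, then $\phi(t)\le5/8$.
3. If $e_0=1$ and $x=f(t)\le\frac35$, then

$$\phi(t)\le x+\Big(\frac1{1+x}-x\Big)\frac2{2+\mu},\qquad \mu=\int_t^\infty\frac{f(s)(1+f(s))^2}{x(1+x)^2}\,ds. \tag{6}$$

**Proof:** See Appendix F. ∎

### B. Practical Reward Discrimination Strategies

The termination time, linearly decreasing and earliest-$n$ schedules are

$$b_0\mathbf 1_{[0,T]}(t),\qquad \max\{0,b_0-ht\},\qquad b_0\,\mathrm e^{-t}\sum_{k<n}\frac{t^k}{k!}.$$

Each is log-concave where it is positive. For the last one, this holds because $-b'/b=\frac{t^{n-1}}{(n-1)!}\big/\sum_{k<n}\frac{t^k}{k!}$ is nondecreasing.

**Theorem 4** *(Guarantees of Practical Strategies).* The following hold in the open system.

1. For a termination time $T>0$, the supremum of $\mathbb E[\mathcal E]$ over $e_0$ and $b_0$ is $\frac{1-\mathrm e^{-T}}T\int_0^Tw$. Moreover, $\Gamma(\text{termination time})=1-1/\mathrm e$.
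2. $0.7\le\Gamma(\text{linear})\le\Gamma(\text{log-concave})\le3/4$.
3. The class of all contests with $e_0=0$ has guarantee below $0.41$.

**Proof:** See Appendix G. ∎

### C. Capping the Maximum Reward

The contests of Theorem 2 announce a maximum reward far above the budget. Some such excess is necessary, and we determine its size.

**Theorem 5** *(Cost of a Cap).* In the open system, let $\mathcal C_\Lambda$ consist of the contests and BNEs with $b(0)\le\Lambda\,\mathbb E[R]$. As $\Lambda\to\infty$,

$$\Gamma(\mathcal C_\Lambda)=1-\sqrt{2/\Lambda}+O(1/\Lambda).$$

A contest that does not depend on $w$ achieves this expansion.

**Proof:** See Appendix H. ∎

## V. Performance Evaluation

Theorems 2 and 4 allow the optimum and the best termination time to be compared without simulation.

**Slowly decaying weight.** Let $w$ step through $1,0.6,0.2,0$ at times $4.5$, $9$ and $13.5$. This corresponds to the step-weight experiment of [1], with nine arrivals per hour and half-hour steps. Then $W\approx0.9955$, while $T=4.5$ approaches $0.9889$. No schedule improves on the termination time by as much as one percent.

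**Quickly decaying weight.** For $w(t)=\mathrm e^{-t}$ we have $W=0.5$. Termination times approach only $\max_T(1-\mathrm e^{-T})^2/T\approx0.407$, so the possible improvement is about 23 percent.

## VI. Related Work

We group the earlier work by subject.

**Contest design.** Yang et al. [2] used proportional reward sharing for crowdsensing. Luo et al. [3] maximized profit under private costs by making the prize depend on the winner's contribution. Constant terms in the contest success function appear in [4], and under incomplete information in [5]. Lemma 1 is standard. Its uniqueness argument is Rosen's [6], which Ewerhart and Quartieri [7] applied to Bayesian contests. Choosing an outcome and recovering the contest from the first-order conditions follows the approach of Fu and Wu [8].

**Prophet inequalities.** Hill and Kertz [9] compared stopping rules with the expected maximum of i.i.d. values, and Allaart [10] treated Poisson arrivals. The formula in Theorem 4(1) has the form of the value of a threshold rule [10, Eq. (7)]. Once that formula is established, $1-1/\mathrm e$ is the known single-threshold constant [11]. Our hard weight function is also the usual one from that literature. For stopping rules the prophet is trivially an upper bound, whereas here this is the main thing to prove.

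The closest work is [1]. We know of no earlier determination of the value of (3), and of no approximation guarantee for its strategies.

## VII. Conclusion

For continuous i.i.d. or Poisson joining times, the optimal expected efficiency of reward discrimination equals the expected weight of the earliest contributor. With Poisson arrivals, approaching it for all weights requires a nature player, a schedule that is not log-concave, and a maximum reward well above the budget. We have not determined the exact guarantee of log-concave schedules within $[0.7,0.75]$. Payments based on realized ranks also remain open.

## Appendix: Proofs and Derivations

### A. Probabilistic Tools and Proof of Lemma 1

A *type* $u$ is a pair $(i,t)$ in the closed system and a time $t$ in the open system. Let $\Pi$ be the random set of types present, and let $\nu$ be its mean measure. Write $\mathbb E_u$ for expectation given that $u$ is present. We use three facts.

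- **(P1)** For $g\ge0$, $\mathbb E\sum_{u\in\Pi}g(u,\Pi)=\int\mathbb E_u[g(u,\Pi)]\,\nu(du)$. This is conditioning in the closed system and the Mecke formula [12, Ch. 4] in the open system. It extends to integrable $g$.
- **(P2)** The opponents of $u$ are distributed as a subset of the unconditioned population. In the open system they are distributed as the whole population.
- **(P3)** Two bounded, coordinatewise nondecreasing functions of independent real variables have nonnegative covariance [13]. The same holds for two bounded functions of a Poisson process that are both nonincreasing under the addition of points [12, Ch. 20]. This is Harris' inequality.

Equilibrium efforts are at most $b(0)$. Their total has finite mean in the open system too. Otherwise Campbell's theorem would make the total infinite almost surely, and nobody would be active.

**Proof of Lemma 1.** The expected share $x\mapsto\mathbb E[x/(x+Z_{-i})]$ does not depend on $t_i$. It is concave on $[0,\infty)$, with derivative $c_i(x)$ for $x>0$. This gives (2) and the characterization for $e_0>0$.

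Suppose $b(t)\ge b(t')$ and $e_i(t)<e_i(t')$. By (2), $c_i$ is not identically zero, so it is strictly decreasing. Then $b(t)c_i>1$ between the two efforts, and type $t$ gains by deviating to $e_i(t')$. This proves monotonicity.

Now let $e_0>0$ and let $\mathbf e,\mathbf e'$ be BNEs. Put $d_i=e_i-e_i'$ and $g_i(\mathbf e)=(Z-e_i)/Z^2$. The best-response conditions and (P1) give

$$\mathbb E\sum_id_i\big(g_i(\mathbf e)-g_i(\mathbf e')\big)\ge0.$$

Along the segment from $\mathbf e'$ to $\mathbf e$, the derivative of $\sum_id_ig_i$ is

$$-Z^{-2}\Big[\Big(\sum_id_i-\bar d\Big)^2+\sum_id_i^2-\bar d^{\,2}\Big],\qquad \bar d=\sum_i\frac{d_ie_i}Z,$$

where $e_i$ and $Z$ are taken at the current point. If $d\ne0$, then $|\bar d|<\max_i|d_i|$, so the derivative is negative. Hence $d=0$ almost surely. Best responses are unique, so the two BNEs coincide. ∎

For an active type $u$ with effort $x$ and maximum reward $b_u$, (2) gives

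$$\frac x{b_u}=\mathbb E_u\Big[\frac{x(Z-x)}{Z^2}\Big]\le\mathbb E_u\Big[\frac x{Z+x}\Big]\le\mathbb E_u\Big[\frac xZ\Big]. \tag{7}$$

Bounding $z/(z+x)^2$ over $z\ge e_0$ also gives

$$b_u\ge4x,\qquad b_u\ge e_0+2x,\qquad b_u\ge(1+x)^2\ \text{ if }x\le e_0=1. \tag{8}$$

Below we write $Q=\sum_ib_ie_i$, so that $R=Q/Z$.

### B. Proof of Lemma 2

For any positive numbers $\theta_i$, the Cauchy–Schwarz inequality over the active contributors gives

$$\Big(\sum_i\theta_ie_i\Big)^2\le Q\sum_i\theta_i^2\frac{e_i}{b_i}. \tag{9}$$

Take $\theta_i=\sqrt{A/S}$ on $G_1$ and $\theta_i=\frac12\sqrt{S/A}$ on $G_2$. If $L$ is the total effort of $G_2$, the left side is

$$\big(\sqrt{AS}+\tfrac L2\sqrt{S/A}\big)^2\ge AS+LS=SZ.$$

Dividing by $Q$ proves the lemma. ∎

### C. Proof of Theorem 1

We have $w(t)=\int_0^\infty\mathbf 1[w(t)>v]\,dv$. Both $\mathbb E[\mathcal E]$ and $W$ are linear in $w$, and the BNE does not depend on $w$. So it suffices to treat $w=\mathbf 1_I$, where $I$ is an interval starting at 0.

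Call an active contributor *early* if $t_i\in I$, and *late* otherwise. Let $S$ and $L$ be the total early and late efforts. Let $Y_E$ and $Y_L$ be the corresponding sums of $e_i/b_i$. Put

$$A=e_0+S,\qquad q=\mathbb P(S>0)\le W,\qquad h(s)=\frac s{e_0+s}.$$

Lemma 2 gives

$$\mathcal E\le\frac ASY_E+\frac14h(S)Y_L, \tag{10}$$

where both terms are taken to be 0 if $S=0$.

**i) The first term.** Fix an early type $u$ with effort $x$. Under $\mathbb E_u$, the variables $1/(Z+x)$ and $A/S=1+e_0/S$ are bounded. In the closed system both are nondecreasing in every opponent's joining time, by Lemma 1. In the open system both are nonincreasing under the addition of points. Hence (7) and (P3) give

$$\frac x{b_u}\,\mathbb E_u\Big[\frac AS\Big]\le\mathbb E_u\Big[\frac xS\cdot\frac A{Z+x}\Big].$$

Integrating over early types with (P1), and using $Z=A+L$, we obtain

$$\mathbb E\Big[\frac ASY_E\Big]\le q-\mathbb E[\Delta],\qquad \Delta=\sum_{i\text{ early}}\frac{e_i}S\cdot\frac{L+e_i}{Z+e_i}. \tag{11}$$

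**ii) Two lower bounds on the slack.** If $S>0$, then $\Delta\ge L/Z$. Therefore

$$\mathbb E[L/Z]\le1-q+\mathbb E[\Delta]. \tag{12}$$

Let $\Omega_1$ be the event that exactly one contributor is early. On $\Omega_1$,

$$\Delta=\frac{L+S}{A+L+S}\ge\frac S{A+S}\ge\frac{h(S)}2.$$

The function $h$ is subadditive, so $h(S)\le\sum_{i\text{ early}}h(e_i)$. By (P2), any type has no early opponent with probability at least $1-q$. Applying (P1) twice,

$$(1-q)\,\mathbb E[h(S)]\le\int_{\text{early}}h(x)\,\mathbb P_u(\Omega_1)\,\nu(du)=\mathbb E[h(S)\mathbf 1_{\Omega_1}]\le2\,\mathbb E[\Delta]. \tag{13}$$

**iii) The second term.** For a late type $u$, (P2) gives $\mathbb E_u[h(S)]\le\mathbb E[h(S)]$. By (P1) and (7),

$$\mathbb E[h(S)Y_L]\le\mathbb E[h(S)]\,\mathbb E[Y_L]\le\mathbb E[h(S)]\,\mathbb E[L/Z].$$

By (12), (13) and $h\le1$, this is at most $3\,\mathbb E[\Delta]$. Together with (10) and (11),

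$$\mathbb E[\mathcal E]\le q-\tfrac14\mathbb E[\Delta]\le W.$$

If $W>0$, then either $q=0<W$ or $\mathbb E[\Delta]>0$. So the inequality is strict, and it remains strict after integration over $v$. ∎

### D. Proofs of Lemma 3 and Theorem 2

The schedule is nonincreasing because $c_i$ is decreasing and $f$ is nonincreasing. By Lemma 1, $f$ is the unique BNE. Since $Z_{-i}\ge1$, Jensen's inequality gives

$$\frac1{b(t)}\ge\frac{\mathbb E[1/Z_{-i}]}{(1+f(t))^2}\ge\frac1{(1+m)(1+f(t))^2}.$$

As $Z\ge1+e_i$, we get $r_i\le(1+m)(1+e_i)e_i$. This proves Lemma 3.

In the open system, $f(t)=\varepsilon\mathrm e^{-t/\varepsilon}$ and $m=\varepsilon^2$. Given $T_1$, the later efforts have expected total $\varepsilon f(T_1)$.

In the closed system, $f=\varepsilon(1-F)^{N/\varepsilon}$ and $m=N\varepsilon/(N/\varepsilon+1)\le\varepsilon^2$. Given $T_1$, the other values $1-F(t_j)$ are uniform on $[0,1-F(T_1)]$. So the later efforts have expected total $\frac{N-1}{N/\varepsilon+1}f(T_1)\le\varepsilon f(T_1)$.

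In both systems, Jensen's inequality gives $\mathbb E[f(T_1)/\sum_ie_i\mid T_1]\ge1/(1+\varepsilon)$. By (4),

$$\mathbb E[\mathcal E]\ge\frac W{(1+\varepsilon^2)(1+\varepsilon)^2}\ge(1-2\varepsilon)W.$$

Scaling meets the budget, and Theorem 1 supplies the matching upper bound. ∎

### E. Proof of Theorem 3

**Upper bound.** The relations (P1), (7) and (8) remain valid under correlation. Take $w=\mathbf 1_I$ and use the notation of Appendix C. By (8), $e_0S\le Q$ and $Y_E+Y_L\le N/4$. By (9), $S^2\le QY_E$ and $(S+L)^2\le QN/4$. Hence

$$\mathcal E=\frac{e_0S+S(S+L)}Q\le\mathbf 1[S>0]\Big(1+\tfrac12\sqrt{NY_E}\Big).$$

By (7), $\mathbb E[Y_E]\le\mathbb E[S/Z]\le q$. Cauchy–Schwarz now gives $\mathbb E[\mathcal E]\le(1+\sqrt N/2)q$.

**Example.** Draw one of three states, and assign identities uniformly at random.

| State | Probability | Join at time 1 | Join at time 2 | Join at time 3 |
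|---|---|---|---|---|
| I | $\varepsilon$ | 2 | 0 | $N-2$ |
| II | $\varepsilon$ | 2 | $N-2$ | 0 |
| III | $1-2\varepsilon$ | 0 | 2 | $N-2$ |

Let $e_0=0$ and $d=(N-2)^{-1/2}$. Prescribe the efforts $1,d,0$ at times $1,2,3$. Set $b(3)=0$, and define $b(1)$ and $b(2)$ by the equality in (7). Payoffs are concave, so this is a BNE.

A contributor at time 1 assigns probability $1/2$ to state I, so $4\le b(1)\le8$. As $\varepsilon\to0$, we have $b(2)\to4d$. Choose $\varepsilon$ so that $b(2)\le5d<4$. Then $b$ extends to a nonincreasing schedule.

For $w=\mathbf 1_{[0,1]}$ we have $W=2\varepsilon$. In state II, $S=2$, $L=1/d$ and $Q\le16+5$. Therefore

$$\mathbb E[\mathcal E]\ge\varepsilon\cdot\frac{2(2+\sqrt{N-2})}{21}\ge\frac{\sqrt N}{21}W.\qquad∎$$

### F. Proof of Lemma 4

Tag the contributor at $t$, and let $x=f(t)$. Let $L$, $Y$ and $Q'$ be the sums of $e_j$, $e_j/b_j$ and $b_je_j$ over his active opponents. By (P1), (P2) and (7),

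$$\mathbb E[Y]\le\mathbb E\Big[\frac L{e_0+L}\Big]\le1. \tag{14}$$

**1)** Apply (9) with $\theta=13/12$ for the tagged contributor and $\theta=1/3$ for the others. The left side is $(Z/3+3x/4)^2\ge xZ$. By (8) and (14),

$$\phi(t)\le\frac14\Big(\frac{13}{12}\Big)^2+\frac19=\frac{233}{576}.$$

**2)** Scale so that $e_0+x=1$, which gives $x\in[3/8,1]$. Apply Lemma 2 with the tagged contributor as $G_1$. By (2) and (14), $\phi(t)\le\mathbb E[H(x,L)]$, where

$$H(x,L)=\frac{1-x+L}{(1+L)^2}+\frac{xL}{4(1-x+L)}.$$

We have $H(x,0)=1-x\le5/8$. For $L>0$, $H$ is convex in $x$, so it suffices to check the endpoints. Clearly $H(1,L)\le1/2$. The inequality $H(3/8,L)\le5/8$ is equivalent to $6(1+L)^2\le(2+5L)(5+8L)$, which holds coefficient by coefficient.

**3)** Put $D=x(1+x)^2$. By (8), $L\le Q'$ and $xb(t)\ge D$. Hence

$$\frac xR\le\frac{x(1+x+Q')}{D+Q'}=x+\Big(\frac1{1+x}-x\Big)\frac1{1+Q'/D}.$$

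The coefficient in parentheses is positive for $x\le3/5$. For $s>t$, let $g(s)=f(s)(1+f(s))^2/D\le1$. By (8), $Q'/D\ge\Sigma:=\sum_{t_j>t}g(t_j)$, and $\mathbb E[\Sigma]=\mu$. By (P1) and Jensen's inequality,

$$\mathbb E\Big[\frac\Sigma{1+\Sigma}\Big]=\int_t^\infty g(s)\,\mathbb E\Big[\frac1{1+g(s)+\Sigma}\Big]ds\ge\frac\mu{2+\mu}.$$

This proves (6). ∎

### G. Proof of Theorem 4

Let $\tau=\sup\{t:f(t)>0\}$. We ignore equilibria in which nobody is active, since their efficiency is 0. We use two tests.

*Upper test.* Suppose that $\alpha,\gamma\ge0$, and that throughout a class we have $\phi(t)\le\alpha+\gamma\mathrm e^{-(\tau-t)}$ for $t<\tau$. Take $w=\gamma+\delta^{-1}\mathbf 1_{[0,\delta]}$. Theorem 1 gives $\int_0^\tau\phi\le1-\mathrm e^{-\tau}$, so

$$\mathbb E[\mathcal E]\le\gamma(1-\mathrm e^{-\tau})+\alpha+\gamma\mathrm e^{\delta-\tau}\le\alpha+\gamma\mathrm e^\delta.$$

Since $W\to1+\gamma$ as $\delta\to0$, the guarantee is at most $(\alpha+\gamma)/(1+\gamma)$.

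*Lower test.* Suppose that $\phi_0(t)-\kappa\mathrm e^{-t}$ has nonnegative integral and changes sign once, from positive to negative, at $t^*$. Then for every nonincreasing $w\ge0$,

$$\int w\phi_0-\kappa W\ge w(t^*)\int(\phi_0-\kappa\mathrm e^{-t})\ge0.$$

**i) Termination time.** By Lemma 1, $f$ and $\phi$ are constant on $[0,T]$. Theorem 1 with $w=\mathbf 1_{[0,T]}$ then gives $\phi\le(1-\mathrm e^{-T})/T$ there.

Conversely, apply Lemma 3 to $f=\varepsilon\mathbf 1_{[0,T]}$ and lower $b$ to 0 after $T$, which preserves the BNE. If $K$ is Poisson with mean $T$, then $\mathbb E[1/(1+K)]=(1-\mathrm e^{-T})/T$. So (4) shows that the bound is approached as $\varepsilon\to0$.

For $T=1$, the lower test applies to the limiting density with $\kappa=1-1/\mathrm e$. For the upper bound, $(1-\mathrm e^{-T})/T=\int_0^1z^v\,dv$ is concave in $z=\mathrm e^{-T}$. Its tangent at $z=1/\mathrm e$ is $1/\mathrm e+(\mathrm e-2)z$. The upper test with $\alpha=1/\mathrm e$ and $\gamma=\mathrm e-2$ gives $1-1/\mathrm e$.

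**ii) Log-concave schedules.** Fix $t<\tau$ and put $\ell=\tau-t$. By the upper test, it suffices to prove

$$\phi(t)\le\tfrac58+\tfrac12\mathrm e^{-\ell}. \tag{15}$$

By Lemma 4(2) and scaling, we may assume $e_0=1$ and $x=f(t)\le3/5$. Write $c$ for $c_i$.

Log-concavity makes $1/b$ convex. So $c(0)-c(f(s))=c(0)-1/b(s)$ is positive and concave on $[t,\tau)$. If $\tau$ were infinite, this function would be nondecreasing and the total effort would be infinite. Hence $\tau<\infty$, and

$$\frac{c(0)-c(f(s))}{c(0)-c(x)}\ge\frac{\tau-s}\ell\qquad(t\le s<\tau).$$

Now $c(0)-c(v)=\mathbb E[k(v,Z_{-i})]$, where $k(v,z)=\frac{v(2z+v)}{z(z+v)^2}$. The derivative

$$\partial_z\ln k=-\frac1z-\frac{2z}{(z+v)(2z+v)}$$

increases with $v$. So for $0<v\le x$, the ratio $k(v,z)/k(x,z)$ is nonincreasing in $z$. With $G(v)=k(v,1)=1-(1+v)^{-2}$, it follows that $G(f(s))\ge G(x)(\tau-s)/\ell$.

Substituting $G(v)=G(x)(\tau-s)/\ell$ and using Jensen's inequality, we obtain

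$$\int_t^\tau f(1+f)^2\,ds\ge\frac\ell{G(x)}\int_0^x\frac{2v}{1+v}\,dv\ge\frac\ell{G(x)}\cdot\frac{x^2}{1+2x/3}.$$

Therefore

$$\mu\ge\frac\ell{(2+x)(1+2x/3)}\ge\frac{2\ell}{(1+x)(4+x)}.$$

By (6),

$$\phi(t)\le J(\ell):=\frac{4+x(1+\ell)}{4+\ell+x(5+x)},$$

and $J$ is nonincreasing. We check (15) on three ranges.

- Let $\ell\le2.2$. Then $\frac{1+\ell}{5+x}\le0.64<\frac4{4+\ell}$, so $J\le\frac4{4+\ell}$. It remains to show $\mathrm e^\ell(12-5\ell)/(4+\ell)\le4$. The derivative of the left side has the sign of $16-8\ell-5\ell^2$. Its maximum is thus attained in $(1.15,1.17)$, and is below $\mathrm e^{1.17}\cdot6.25/5.15<4$.
- Let $2.2\le\ell\le3$. Then $J\le4/6.2<\frac58+\frac12\mathrm e^{-3}$.
- Let $\ell\ge3$. Then $J\le\frac{4+4x}{7+5x+x^2}\le\frac58$, because $5x^2-7x+3>0$.

**iii) Linear schedules.** Let $\sigma=1.21$ and $a=\sigma+\sigma^2/4$. Take $e_0=1$ and $b(t)=(1+\varepsilon(a-t))_+$. By the calculation behind (8), best responses vanish after time $a$ and are at most $\varepsilon a/2$.

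The nonincreasing functions from $[0,a]$ to $[0,\varepsilon a/2]$ form a compact convex subset of $L^1$, which the best-response map preserves. Replacing $f$ by $f'$ changes $c$ uniformly by at most $\|f-f'\|_1$. Since $c$ is strictly decreasing, the map is continuous. Schauder's theorem therefore gives a BNE $f$.

Put $m=\int f=O(\varepsilon)$. The total effort has second moment $O(\varepsilon^2)$, so Taylor expansion gives $c(x)=1-m-2x+O(\varepsilon^2)$ for $x\le\varepsilon a/2$. By Lemma 1, uniformly on $[0,a]$,

$$2f(t)/\varepsilon=(\sigma_\varepsilon-t)_++O(\varepsilon),\qquad \sigma_\varepsilon=a-m/\varepsilon.$$

Integration gives $\sigma_\varepsilon+(\sigma_\varepsilon)_+^2/4=a+O(\varepsilon)$, so $\sigma_\varepsilon\to\sigma$. Also $r_i/e_i\to1$ for active contributors. By (5) and Fatou's lemma, $\liminf_{\varepsilon\to0}\mathbb E[\mathcal E]\ge\int w\phi_0$, where $\phi_0=0$ on $[\sigma,\infty)$ and

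$$\phi_0(t)=\mathbb E\Big[\frac{\sigma-t}{\sigma-t+\sum_j(\sigma-t_j)_+}\Big]\qquad(t<\sigma).$$

The function $\phi_0$ is concave on $[0,\sigma)$. By (P1), its integral is $1-\mathrm e^{-\sigma}>0.701$.

To bound $\phi_0(0)$, condition on the number $k$ of opponents before $\sigma$. The conditional expectation is $\ln2$ for $k=1$, and it is at least $2/(k+2)$ for every $k$ by Jensen's inequality. Hence

$$\phi_0(0)\ge\mathrm e^{-\sigma}\Big(1+\sigma\ln2+\frac{\sigma^2}4+\frac{\sigma^3}{15}+\frac{\sigma^4}{72}\Big)>0.701.$$

So $\phi_0-0.7\mathrm e^{-t}$ is positive at 0, concave before $\sigma$ and negative afterwards. The lower test applies with $\kappa=0.7$.

**iv) No nature player.** Apply the upper test with $\alpha=233/576<0.41$ and $\gamma=0$, using Lemma 4(1). ∎

### H. Proof of Theorem 5

**Upper bound.** Let $\delta=\Lambda^{-2}$, $\beta=\Lambda^{-1}-\delta$ and $w=\mathbf 1_{[0,\delta]}$. Since $W=\delta(1-O(\delta))$, it suffices to show that

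$$1-\phi(t)\ge\sqrt{2\beta}-O(\beta)$$

uniformly over $\mathcal C_\Lambda$ and $t\le\delta$. By Lemma 4(2), we may assume $e_0=1$ and $0<x=f(t)\le3/5$.

Since $r_i\le b(0)\min\{1,e_i\}$, we have

$$\frac{b(0)}\Lambda\le\mathbb E[R]\le b(0)\Big(\delta+\int_t^\infty f\Big).$$

Thus $\int_t^\infty f\ge\beta$, and (6) gives

$$1-\phi(t)\ge\frac x{1+x}+\Big(\frac1{1+x}-x\Big)\frac\beta{2x(1+x)^2+\beta}.$$

If $x\ge2\sqrt\beta$, the first term exceeds $\sqrt{2\beta}$ for small $\beta$. Otherwise the right side is at least

$$\big(1-O(\sqrt\beta)\big)\Big(x+\frac\beta{2x+\beta}\Big)\ge\big(1-O(\sqrt\beta)\big)\Big(\sqrt{2\beta}-\frac\beta2\Big),$$

by the inequality of arithmetic and geometric means.

**Lower bound.** For small $x>0$, apply Lemma 3 to

$$f(t)=x\quad(t\le2x),\qquad f(t)=x^2\mathrm e^{-(t-2x)/x}\quad(t>2x).$$

Here $m=2x^2+x^3$. Equilibrium payoffs are nonnegative, so $\mathbb E[R]\ge m$. By (4),

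$$\frac{b(0)}{\mathbb E[R]}\le\frac{1+O(x)}{2x^2}.$$

The contest therefore lies in $\mathcal C_\Lambda$ for some $x=(2\Lambda)^{-1/2}+O(1/\Lambda)$.

Let $\phi_0(t)=\mathbb E_t[f(t)/\sum_ie_i]$. For $t\le2x$, this share equals $1/(1+K+V)$, where $K$ is Poisson with mean $2x$ and $V\ge0$ has mean $x^2$. The share is at least $1-K/2-V$, so $\phi_0(t)\ge1-x-x^2$.

For $t>2x$, nobody has joined earlier with probability $\mathrm e^{-t}$. The later efforts are independent of this event and have expected total $xf(t)$. So Jensen's inequality gives $\phi_0(t)\ge\mathrm e^{-t}/(1+x)$.

By (4), for all $t$,

$$\phi(t)\ge\frac{1-x-x^2}{(1+m)(1+x)}\,\mathrm e^{-t}=\big(1-\sqrt{2/\Lambda}-O(1/\Lambda)\big)\mathrm e^{-t}.$$

Integrating against any $w$ completes the proof. ∎
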